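\documentclass[11pt,oneside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bn}{\mathbf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fN}{\mathfrak N}
\newcommand{\sA}{\mathsf A}
\newcommand{\sR}{\mathsf R}
\newcommand{\sS}{\mathsf S}
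\newcommand{\sW}{\mathsf W}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Res}{Res}

\title{Blocking structures with singular generating functions:\\ determinants, conditioning, and isomonodromic tau functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study square matrices $A_\bn$ made of $\nu\times\nu$ rectangular (block) unilevel Toeplitz blocks whose sizes have distinct positive limiting proportions $c_1,\dots,c_\nu$. The generating functions are piecewise smooth. They may have finitely many jumps, and finitely many zeros or integrable poles, carried by a diagonal weight, whose orders are not odd integers. Under invertibility and index conditions that involve only the ordering of the sizes, we prove a Fisher--Hartwig formula for $\det A_\bn$ in which each singular point contributes a real analytic function $\tau(c)$ determined by local data. The block diagonal Toeplitz preconditioner generated by the weight is optimal if and only if those conditions hold and none of these functions vanishes at $c$. For jumps, and for singularities of non-integer order under a nondegeneracy condition, $\tau$ is the isomonodromic tau function of a Fuchsian system with poles at $0,c_1,\dots,c_\nu$, unless it vanishes identically. As an application we give a real symmetric structure whose spectral symbol has constant nonzero eigenvalues, but whose condition number diverges at an infinite sequence of size ratios, the zeros of a Painlev\'e VI tau function.
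\end{abstract}

\section{Introduction}

Coupled differential or fractional equations, and reconstruction problems with missing data, give rise to matrices partitioned into Toeplitz blocks of unequal sizes $n_1,\dots,n_\nu$. The Weyl distributions of these \emph{blocking structures} were found in \cite{FAS} for rational size ratios and in \cite{ASS} for arbitrary ones. Barakitis, Donatelli, Ferri, Loi, Serra-Capizzano and Sormani \cite{source} used this theory to design fast preconditioners, proved clustering at $1$, and tested them on ill-conditioned examples, including some from fractional diffusion.

Distribution and weak clustering disregard $o(n)$ singular values, so they cannot tell whether a preconditioner removes the ill-conditioning. We answer this question for a natural preconditioner and a wide class of singular generating functions. The size ratios enter the distribution only as weights. In the determinant and in the conditioning they turn out to play a different role: they are the times of an integrable system.

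\subsection*{State of the art and novelty}

For a single scalar Toeplitz matrix, the effect of zeros and jumps on the determinant is described by the Fisher--Hartwig theorem \cite{Widom73,Basor,Ehrhardt,DIK}. For matrix-valued symbols, that is, for blocks of equal size, the smooth case is the Szeg\H{o}--Widom theorem \cite{Widom76}, and jumps were treated by Basor, Ehrhardt and Virtanen \cite{BEV}. Protopopov, Gutman and Mirlin \cite{PGM} considered stacks of rectangular Toeplitz matrices with scalar symbols. They proved a Szeg\H{o} theorem for smooth symbols and conjectured a formula for jumps, whose terms involve only powers of differences of the cut points.

We treat unequal sizes together with noncommuting singularities. Let $n=\sum n_k$ and $n_k/n\to c_k$, with $c_1>\dots>c_\nu>0$. Let the generating functions have $R$ singular points of the kind described in Assumption~\ref{as:symbol}. Our results are the following.
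\begin{enumerate}
\item Under the admissibility conditions of Definition~\ref{def:adm},
\[
\det A_\bn=G_1^{n_1}\cdots G_\nu^{n_\nu}\,n^{\Omega}\,\big(E\,\tau_1(c)\cdots\tau_R(c)+o(1)\big),\qquad E\ne0 .
\]
The exponent $\Omega$ is explicit, and $\tau_r$ is a real analytic function that depends only on the $r$-th singularity (Theorem~\ref{thm:det}).
\item The block diagonal preconditioner \eqref{eq:S} is optimal exactly when the admissibility conditions hold and $\tau_1(c)\cdots\tau_R(c)\ne0$ (Theorem~\ref{thm:prec}). When there are only jumps, this characterizes the uniform boundedness of $A_\bn^{-1}$.
\item For jumps, $\tau_r$ is a Jimbo--Miwa--Ueno tau function \cite{JMU} of the Schlesinger equations, unless it vanishes identically. The same holds for singularities of non-integer order, under a nondegeneracy condition that is automatic in the uniformly positive definite case (Theorem~\ref{thm:tau}).
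\end{enumerate}

Several ideas come from earlier work. Stability criteria in terms of limit operators are a standard product of the Banach algebra method \cite{BS,HRS}, and Section~\ref{sec:tools} is a version of that method with trace norms and convergence rates. Representations of tau functions by operator determinants go back to Sato, Miwa and Jimbo \cite{SMJ} and Palmer \cite{Palmer}; see also \cite{CGL}. Toeplitz determinants are known to be tau functions of the parameters of special symbols \cite{ITW,Bertola}, whereas here the symbol is general and the variables are the sizes. Tau functions also occur as limits of lattice determinants for double dimers \cite{Dubedat} and, at a physical level of rigour, for free fermions \cite{Jia}.

Section~\ref{sec:tools} contains the setting and the tools. Section~\ref{sec:red} reduces the structure and defines the functions $\tau_r$. The main theorems are proved in Sections~\ref{sec:main} and~\ref{sec:tau}. Examples follow in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:end}.

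\section{Problem setting and theoretical tools}\label{sec:tools}

For an integrable matrix function $f$ on the unit circle, let $L(f)=[\hat f_{i-j}]_{i,j\in\Z}$. We write $T(f)$ for its compression to $\Z_+=\{0,1,\dots\}$, and $T_{p,p'}(f)$ for the leading $p\times p'$ section, with $T_p=T_{p,p}$. A sequence $(x_j)$ is identified with $\sum x_jz^j$, where $z=e^{i\theta}$.

Let $F=[f_{ij}]_{i,j=1}^\nu$, with $f_{ij}$ of size $s_i\times s_j$, and let $N=\sum s_k$. We consider
\[
A_\bn=\big[T_{n_i,n_j}(f_{ij})\big]_{i,j=1}^\nu,\qquad \bn=(n_1,\dots,n_\nu).
\]

\begin{assumption}\label{as:size}
The integers $\nu\ge2$ and $s_k$ are fixed, $n=\sum n_k\to\infty$, and $\bn/n$ tends to a point $c$ of the cone $\fC=\{c_1>\dots>c_\nu>0\}$. We set $c_0=0$.
\end{assumption}

Fix distinct points $z_r=e^{i\theta_r}$, $r=1,\dots,R$. Let $\PC$ consist of the functions that are $C^2$ away from these points and satisfy
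\[
|f''(\theta)|\le C\operatorname{dist}(\theta,\{\theta_1,\dots,\theta_R\})^{\epsilon-2}
\]
for some $\epsilon\in(0,1)$. Such functions are H\"older continuous on each side of $\theta_r$. They form an algebra, which contains $f^{-1}$ whenever $f\in\PC$ and $f^{-1}$ is bounded.

\begin{assumption}\label{as:symbol}
$F=\eta^*\Phi\eta$, where $\Phi\in\PC$, $\eta=\bigoplus_k\eta_kI_{s_k}$, and
\[
\eta_k(z)=\prod_{r=1}^R(1-z/z_r)^{\alpha_{kr}},\qquad \alpha_{kr}>-\tfrac12,\quad \alpha_{kr}\notin\Z+\tfrac12 .
\]
\end{assumption}

Thus the $k$-th block has a singularity of order $2\alpha_{kr}$ at $\theta_r$. The natural preconditioner is
\begin{equation}\label{eq:S}
S_\bn=\bigoplus_{k=1}^\nu T_{n_k}(|\eta_k|^2I_{s_k}),
\end{equation}
which is the identity if all $\alpha_{kr}$ vanish. We always have $\|S_\bn^{-1/2}A_\bn S_\bn^{-1/2}\|\le\|\Phi\|_\infty$. A sequence of operators is \emph{stable} if it is eventually invertible with uniformly bounded inverses. We call $S_\bn$ \emph{optimal} if $S_\bn^{-1/2}A_\bn S_\bn^{-1/2}$ is stable.

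We recall two facts from \cite{BS}. If $f\in\PC$ and $T(f)$ is invertible, then $f^{-1}$ is bounded and $f(\theta_r-)^{-1}f(\theta_r+)$ has no eigenvalue in $(-\infty,0]$. Also, the scalar function $\prod_r(-z/z_r)^{\beta_r}$ generates an invertible Toeplitz operator if all $|\operatorname{Re}\beta_r|<1/2$.

\begin{definition}\label{def:adm}
$F$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(C1)] The leading $k\times k$ block submatrices of $\Phi$ have bounded inverses, for $k=1,\dots,\nu$.
\item[(C2)] The operators $T(\psi_0),\dots,T(\psi_\nu)$ are invertible. Here $\psi_0=\Phi$ and $\psi_k=d_k^{-1}$, where $d_k$ is the $k$-th pivot in the block Gaussian elimination of $\Phi$.
\item[(C3)] For each $r$ we have $\sum_{k=0}^\nu\tr B_{kr}=0$, where, with the principal logarithm,
\[
B_{kr}=\frac1{2\pi i}\Log\big(\psi_k(\theta_r-)^{-1}\psi_k(\theta_r+)\big).
\]
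\end{enumerate}
For $k\ge1$, let $G_k$ be the determinant of the upper left $s_k\times s_k$ entry of $T(\psi_k)^{-1}$.
\end{definition}

For smooth $d_k$, the number $G_k$ is the usual geometric mean of $\det d_k$.

\subsection{Sequences with a scaling limit}

We work with sequences, suppress their index, and disregard finitely many terms. Fix a \emph{scale}, that is, a sequence of integers $M\to\infty$, and fix a sequence $\varepsilon\to0$ with $\varepsilon\ge1/M$. A quantity is \emph{small} if it is $O(\varepsilon^\kappa)$ for some $\kappa>0$. A \emph{cut} with position $x\in\R$ is a sequence of integers $p$ with $p/M=x+O(\varepsilon)$.

Let $\cH=L^2(\R;\C^N)^R$, let $\Lambda=(1-\partial_x^2)^{1/2}$, and let $\cH^\sigma=\Lambda^{-\sigma}\cH$ be the Sobolev spaces. Define uniformly bounded maps $J=J_M:\cH\to\ell^2(\Z;\C^N)$ by
\[
(Jg)_j=\sum_{r=1}^Rz_r^{-j}\sqrt M\int_{j/M}^{(j+1)/M}g_r(x)\,dx .
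\]
With $\tilde g(\zeta)=\int g(x)e^{ix\zeta}dx$, let $\sR_\pm$ be the projections of $L^2(\R)$ onto the frequencies $\pm\zeta>0$. Their kernels are $\frac12\delta(x-y)\pm\frac1{2\pi i}\,\mathrm{p.v.}\frac1{x-y}$.

\begin{definition}
$\fS$ is the set of bounded sequences $B$ of operators on $\ell^2(\Z;\C^N)$ that have a \emph{limit} $\wh B$ in the following sense. The operator $\wh B$ is bounded on $\cH^\sigma$ for all $\sigma$ near $0$, and $BJ-J\wh B$ and $B^*J-J\wh B^*$ are small as maps $\cH^\sigma\to\ell^2$ for every $\sigma>0$.

$\fN$ is the set of sequences $K$ such that $K-J\wh KJ^*$ is small in trace norm, for some $\wh K$ with $\Lambda^\sigma\wh K\Lambda^\sigma$ of trace class for some $\sigma>0$. We write $B\equiv B'$ if $B-B'\in\fN$.
\end{definition}

We use a special case of \v{S}ne\u{\i}berg's theorem \cite{Sneiberg}: an operator that is bounded on $\cH^\sigma$ for $\sigma$ near $0$, and invertible on $\cH$, is invertible on $\cH^\sigma$ for $\sigma$ near $0$. In the next lemma, $I$ and $I'$ are integer intervals whose ends are cuts or infinite, and $\chi_I$ is multiplication by the indicator of $I$.

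\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] $\fS$ is a $*$-algebra and $B\mapsto\wh B$ is a $*$-homomorphism. It contains $\chi_I$, whose limit is the indicator of $\lim I/M$. For $f\in\PC$ it contains $L(f)$, whose limit is $\bigoplus_r\big(f(\theta_r+)\sR_++f(\theta_r-)\sR_-\big)$.
\item[(b)] $\fN$ is a $*$-ideal of $\fS$. If $K\in\fN$, then its limit is $\wh K$, the difference $\det(I+K)-\det(I+\wh K)$ is small, and $\|Ke\|\to0$ uniformly over the standard basis vectors $e$.
\item[(c)] If $B\in\fS$ is stable, then $\wh B$ is invertible and $B^{-1}\in\fS$. If $B\in\fS$ is invertible modulo $\fN$ and $\wh B$ is invertible, then $B$ is stable.
\item[(d)] Suppose that one of $I,I'$ is bounded and that their distance is at least $\delta M$, with $\delta>0$ fixed. Then $\chi_IL(f)\chi_{I'}\equiv0$ for $f\in\PC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $\tilde g$ is supported in $|\zeta|\le\sqrt M$. By Poisson summation, $Jg$ is the function
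\[
\sum_r\sqrt M\,\tilde g_r\big(M(\theta-\theta_r)\big)\int_0^1e^{-i(\theta-\theta_r)y}dy ,
\]
whose terms live on the disjoint arcs $|\theta-\theta_r|\le M^{-1/2}$. The remaining frequencies of a general $g$ have norm at most $M^{-\sigma/2}\|g\|_{\cH^\sigma}$. The one-sided H\"older continuity of $f$ now gives the claim on $L(f)$. We also see that
\begin{equation}\label{eq:JJ}
\Lambda^{-\sigma}(J^*J-I)\Lambda^{-\sigma}\ \text{ is small for every }\sigma>0 .
\end{equation}
In particular $\|Jg\|\to\|g\|$, so limits are unique. For $\chi_I$, use the identity $\chi_{[p,p')}J=J\chi_{[p/M,p'/M)}$, the Sobolev embedding, and the boundedness of indicators of intervals on $\cH^\sigma$ for $|\sigma|<1/2$. Products are handled by
\[
B_1B_2J-J\wh B_1\wh B_2=B_1(B_2J-J\wh B_2)+(B_1J-J\wh B_1)\wh B_2 .
\]

(b) By \eqref{eq:JJ}, $K$ lies in $\fS$ and has limit $\wh K$. The ideal property follows from
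\[
BJ\wh KJ^*=J\wh B\wh KJ^*+(BJ-J\wh B)\Lambda^{-\sigma}\cdot\Lambda^\sigma\wh KJ^*
\]
and taking adjoints. For the determinant, apply \eqref{eq:JJ} to
\[
\det(I+J\wh KJ^*)=\det\big(I+\Lambda^\sigma\wh K\Lambda^\sigma\cdot\Lambda^{-\sigma}J^*J\Lambda^{-\sigma}\big).
\]
Finally, $J^*e$ tends weakly to $0$ for any sequence of basis vectors $e$, and $\wh K$ is compact.

(c) If $B$ is stable, then $\wh B$ and $\wh B^*$ are bounded below, so $\wh B$ is invertible. Now use \v{S}ne\u{\i}berg's theorem and $B^{-1}J-J\wh B^{-1}=-B^{-1}(BJ-J\wh B)\wh B^{-1}$.

For the second claim, let $BC=I+K$ with $C\in\fS$ and $K\in\fN$. By the same theorem, $J\wh B^{-1}\wh KJ^*\in\fN$. Hence $B(C-J\wh B^{-1}\wh KJ^*)-I$ is an element of $\fN$ with limit $0$, and so it is small. The other side is symmetric.

(d) We may assume that $f$ is scalar and $I'$ is bounded. The function $f$ is the sum of a continuous $f_0\in\PC$ and multiples of the sawtooth functions with Fourier coefficients $z_r^{-j}/(2\pi ij)$.

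The second differences of $f_0$ with step $h$ are $O(h^{1+\epsilon})$ in $L^1$. By Jackson's theorem, $f_0$ is within $O(p^{-1-\epsilon})$ in $L^1$ of a trigonometric polynomial of degree less than $p$. Split $I$ into pieces $I_j$ of length $O(2^jM)$ at distance at least $2^j\delta M$ from $I'$. For each piece subtract a polynomial of degree less than this distance, which leaves the block unchanged. Since
$\|\chi_{I_j}L(g)\chi_{I'}\|_1\le(|I_j||I'|)^{1/2}\|g\|_{L^1}$,
the total trace norm is $O(M^{-\epsilon})$.

For a sawtooth, translate and reflect so that the limit intervals lie inside $(\delta',\infty)$ and $(-b,0)$, with $\delta'>0$. Let $\wh K$ act in the $r$-th component with kernel $1/(2\pi i(x-y))$ on $(\delta',\infty)\times(-b,0)$. The formula $(x-y)^{-1}=\int_0^\infty e^{-tx}e^{ty}dt$ represents $\Lambda^{1/4}\wh K\Lambda^{1/4}$ as an integral of rank one operators of norm $O(t^{-1/2}e^{-\delta't/2})$. So $J\wh KJ^*\in\fN$. On $I\times I'$, the $(j,k)$ entries of $J\wh KJ^*$ and of the sawtooth matrix differ by $O(|j-k|^{-3})$, and these errors sum to $O(1/M)$.
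\end{proof}

\subsection{Corner operators}

From now on, operators act on $\ell^2(\Z_+;\C^N)$ and their limits on $L^2(\R_+;\C^N)^R$. Lemma~\ref{lem:calc} applies after extension by the identity. Let $P_p=\chi_{[0,p)}$ and $Q_p=I-P_p$.

We call $K\in\fS$ a \emph{corner operator} if $P_pKQ_{p'}\equiv Q_{p'}KP_p\equiv0$ for all cuts $p,p'$ with positive positions. Equivalently,
\begin{equation}\label{eq:corner}
P_pK\equiv KP_{p'}\quad\text{for all such }p,p' .
\end{equation}
Arguing entrywise, one may use a different cut in each block. If $f\in\PC$ and $K$ is a corner operator, we say that $T(f)+K$ \emph{has symbol} $f$.

\begin{lemma}\label{lem:corner}
If two operators have symbols $f$ and $g$, their product has symbol $fg$. If $f\in\PC$ and $T(f)$ is invertible, then $T(f)^{-1}$ has symbol $f^{-1}$.
\end{lemma}

\begin{proof}
The operator $T(fg)-T(f)T(g)$ is the compression of $L(f)\chi_{(-\infty,0)}L(g)$. Splitting the middle factor at $-M$ and using Lemma~\ref{lem:calc}(d) shows that it is a corner operator.

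Let $K$ be a corner operator. Then $P_pT(f)KQ_{p'}\equiv P_pT(f)P_{2p}KQ_{p'}\equiv0$. In the same way $Q_{p'}T(f)KP_p\equiv0$, by inserting $Q_{\lfloor p'/2\rfloor}$. So $T(f)K$ is a corner operator, and so is $KT(f)$, by adjoints. Products of corner operators are covered by \eqref{eq:corner}. This proves the first claim.

Now let $T=T(f)$ be invertible, so that $T^{-1}\in\fS$. Put $T'=T(f^{-1})$, $K_1=I-TT'$ and $K_2=I-T'T$. Then
\[
T^{-1}=T'+T^{-1}K_1=T'+T'K_1+K_2T^{-1}K_1 ,
\]
and it remains to check \eqref{eq:corner} for the last term. We have
\[
P_pK_2T^{-1}K_1-K_2T^{-1}K_1P_{p'}\equiv K_2[P_p,T^{-1}]K_1=(K_2T'+K_2T^{-1}K_1)[T,P_p]T^{-1}K_1 .
\]
This lies in $\fN$, because $K[T,P_p]=[KT,P_p]-[K,P_p]T\equiv0$ for every corner operator $K$.
\end{proof}

\section{Reduction of the structure and local factors}\label{sec:red}

In this section the $n_k$ are cuts with position vector $c\in\fC$. The scale $M=n$ is allowed, and other comparable scales will be needed later.

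\subsection{Removing the weight}

Write $\alpha_{kr}=m_{kr}+a_{kr}$, with integers $m_{kr}\ge0$ and $|a_{kr}|<1/2$, and let $m_k=\sum_rm_{kr}$. Define $\xi$ like $\eta$, with the exponents $a_{kr}$. Then $\eta_k/\xi_k$ is a polynomial of degree $m_k$. Put
\[
w=\bar\xi\,\xi^{-1},\qquad V=T(w)^{-1},\qquad \cA=V^*T(\Phi)V,\qquad P=\bigoplus_kP_{n_k+m_k},\qquad Q=I-P .
\]
The inverse $V$ exists by the second fact recalled before Definition~\ref{def:adm}. By Lemma~\ref{lem:corner}, $\cA$ has symbol $\Phi_w=w\Phi\bar w$.

Let $\Upsilon$ be the matrix with columns
\[
P\big(\xi_k^{-1}(1-z/z_r)^{-j}e\big),\qquad1\le j\le m_{kr},
\]
where $e$ runs through the coordinate vectors of block $k$, and $k,r$ are arbitrary. Let $\Pi$ be the orthogonal projection onto their span, and set
\[
\cB=(P-\Pi)\cA(P-\Pi)+Q+\Pi .
\]

\begin{lemma}\label{lem:weight}
\begin{enumerate}
\item[(a)] $\Pi\in\fN$. Its limit is $\bigoplus_r\Pi_r(c)$, where $\Pi_r(c)$ projects onto the span of the functions $x^{j+a_{kr}-1}\chi_{(0,c_k)}e$, with $k,j,e$ as above.
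\item[(b)] Along any subsequence, $S_\bn$ is optimal if and only if $\cB$ is stable.
\item[(c)] For a constant $C>0$ depending only on $\eta$,
\[
\det A_\bn=(C+o(1))\prod_{k,r}n_k^{s_k(\alpha_{kr}^2-a_{kr}^2)}\det\cB .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b=j+a_{kr}-1>-1/2$. By Darboux's method, the $l$-th Taylor coefficient of $\xi_k^{-1}(1-z/z_r)^{-j}$ is a nonzero constant times $z_r^{-l}l^b$, plus $O(l^{b-1})$, plus a square summable contribution from the other singular points. Hence the corresponding column, divided by that constant and by $M^{b+1/2}$, differs by a small vector from $J(x^b\chi_{(0,c_k)}e)$, the function being placed in the $r$-th component. These functions are linearly independent and lie in some $\cH^\sigma$, $\sigma>0$. With \eqref{eq:JJ}, this proves (a). Since $\sum_{j=1}^m(2j+2a-1)=(m+a)^2-a^2$, it also gives
\begin{equation}\label{eq:gram}
\det(\Upsilon^*\Upsilon)=(C'+o(1))\prod_{k,r}n_k^{s_k(\alpha_{kr}^2-a_{kr}^2)},\qquad C'>0 .
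\end{equation}

(b) Let $p$ be a polynomial vector whose $k$-th block has degree less than $n_k$, and put $\mathsf Ep=T(\bar\xi)(\eta\xi^{-1}p)$. The matrix $T(\bar\xi)$ is unit upper triangular, and $T(w)\xi u=T(\bar\xi)u$ for polynomials $u$. Thus $\mathsf Ep\in\operatorname{ran}P$ and $V\mathsf Ep=\eta p$. It follows that
\[
A_\bn=\mathsf E^*\cA\mathsf E,\qquad S_\bn=\mathsf E^*V^*V\mathsf E .
\]
For $u\in\operatorname{ran}P$, the entries of $\Upsilon^*T(\bar\xi)u$ are $\langle u,(1-z/z_r)^{-j}e\rangle$. They all vanish exactly when each block of $u$ is divisible by $\eta_k/\xi_k$. So $\mathsf E$ has range $\operatorname{ran}(P-\Pi)$. Since $\mathsf ES_\bn^{-1/2}$ is uniformly bounded above and below, (b) follows.

(c) We have $\det A_\bn=\det(\mathsf E^*\mathsf E)\det\cB$. Let $\mathsf E_0$ have the columns $T(\bar\xi)z^le$, with $0\le l<m_k$. The leading coefficient of $\eta_k/\xi_k$ has modulus one, so $|\det[\mathsf E_0,\mathsf E]|=1$. Therefore
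\[
1=\det(\mathsf E^*\mathsf E)\det(\mathsf E_0^*\Pi\mathsf E_0)=\det(\mathsf E^*\mathsf E)\,\frac{|\det\Upsilon^*\mathsf E_0|^2}{\det(\Upsilon^*\Upsilon)} .
\]
The matrix $\Upsilon^*\mathsf E_0$ does not depend on $\bn$, and \eqref{eq:gram} completes the proof.
\end{proof}

\subsection{Block elimination}

Assume (C1) and (C2). The function $\Phi_w$ has the same pivots as $\Phi$. So there are block unit lower and upper triangular $\mathsf l,\mathsf u\in\PC$ with $\mathsf l\,\Phi_w\mathsf u=\psi^{-1}$, where $\psi=\bigoplus_{k\ge1}\psi_k$. For any operator $B$ write $B_P=PBP+Q$. Let $\cD=T(\psi)^{-1}$ and
\begin{equation}\label{eq:X}
X_\bn=(\cD_P)^{-1}\,T(\mathsf l)_P\,\cB\,T(\mathsf u)_P,\qquad I+K=T(\psi)T(\mathsf l)\cA T(\mathsf u).
\end{equation}
The operator $I+K$ is invertible, and $K$ is a corner operator by Lemma~\ref{lem:corner}. The next lemma shows that, modulo $\fN$, the operator $X_\bn$ does not depend on the sizes.

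\begin{lemma}\label{lem:elim}
The sequences $\cD_P$, $T(\mathsf l)_P$ and $T(\mathsf u)_P$ are stable, each $G_k$ is nonzero, and
\[
\det\cB=\prod_kG_k^{n_k+m_k}\det X_\bn .
\]
Moreover, $X_\bn$ is invertible modulo $\fN$, and $X_\bn\equiv I+P_pKP_p$ for every cut $p$ with positive position.
\end{lemma}

\begin{proof}
The triangular factors are block unipotent, so they are stable and have determinant one. The operator $T=T(\psi)$ is block diagonal, so $QTQ$ is a shifted copy of $T$. Hence
\[
(P\cD P)^{-1}=PTP-PTQ(QTQ)^{-1}QTP
\]
is uniformly bounded. The Schur complement of $P\cD P$ in $\cD$ is $(QTQ)^{-1}$, a shifted copy of $\cD$. Enlarging the $k$-th section by one therefore multiplies its determinant by $G_k$. This proves the first two claims and the determinant formula.

Since $c_i>c_j$ for $i<j$, Lemma~\ref{lem:calc}(d) gives $QT(\mathsf u)P\equiv0$ and $PT(\mathsf l)Q\equiv0$. Also $\Pi\equiv0$ and $QKP\equiv0$. Thus
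\[
T(\mathsf l)_P\,\cB\,T(\mathsf u)_P\equiv\big(\cD(I+K)\big)_P\equiv\cD_P\,(I+K)_P .
\]
So $X_\bn\equiv I+PKP$, and \eqref{eq:corner} lets us replace $P$ by $P_p$. Since $I+K$ commutes with $P$ modulo $\fN$, an inverse modulo $\fN$ is $((I+K)^{-1})_P$.
\end{proof}

\subsection{The local factors}

The limit of $X_\bn$ is a direct sum $\bigoplus_rX_r(c)$. We fix $r$, drop it from the notation, and write $f^\pm=f(\theta_r\pm)$. The $r$-th summand of the limit of $T(f)$ is the operator
\[
W(f)=\chi_{\R_+}(f^+\sR_++f^-\sR_-)\chi_{\R_+}.
\]
Let $a=\bigoplus_ka_kI_{s_k}$. Then $w^\pm=e^{\pm i\pi a}$, up to a common unitary factor that is scalar on each block. This factor only conjugates our operators, and we omit it. Put
\[
\wh V=W(w)^{-1},\qquad\wh\cA=\wh V^*W(\Phi)\wh V,\qquad P_c=\bigoplus_k\chi_{(0,c_k)},\qquad Q_c=I-P_c .
\]
The operators $\cB(c)$ and $X(c)$ arise from $\cB$ and $X_\bn$ by replacing $T,P,\Pi$ with $W,P_c,\Pi(c)$. They depend only on $c$, on $\Phi^\pm$, and on the exponents $\alpha_k$.

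\begin{proposition}\label{prop:tau}
Assume {\rm(C1)} and {\rm(C2)}. Then $X(c)$ is Fredholm, and its index is zero if and only if $\sum_k\tr B_k=0$. In that case there is an invertible operator $Z_1$ such that $X(c)-Z_1$ is of trace class for all $c\in\fC$. The \emph{local factor}
\begin{equation}\label{eq:tau}
\tau(c)=\det\big(X(c)Z_1^{-1}\big)\prod_kc_k^{s_k(\alpha_k^2-a_k^2)}
\end{equation}
is real analytic on $\fC$ and homogeneous of degree
\begin{equation}\label{eq:Omega}
\Omega_r=\sum_{k=1}^\nu s_k\alpha_k^2-\frac12\sum_{k=0}^\nu\tr B_k^2 .
\end{equation}
It vanishes exactly when $\cB(c)$ is not invertible. Changing $Z_1$ multiplies it by a nonzero constant.
\end{proposition}

\begin{proof}
The Mellin transform, which expands functions in the powers $x^{-1/2-it}$, turns $W(f)$ into multiplication by
\[
\sigma_f(t)=\frac{f^-+e^{2\pi t}f^+}{1+e^{2\pi t}} .
\]
Write $\mathcal M(g)$ for the operator with Mellin multiplier $g$, and $\chi_\delta=\chi_{(0,\delta)}$. By Lemma~\ref{lem:elim}, for each $\delta>0$ the operator $X(c)$ is a trace class perturbation of
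\begin{equation}\label{eq:WH}
I+\chi_\delta\,\mathcal M(g-I)\,\chi_\delta,\qquad g=\sigma_\psi\,\sigma_{\mathsf l}\,\sigma_{\bar w}^{-1}\,\sigma_\Phi\,\sigma_w^{-1}\,\sigma_{\mathsf u}.
\end{equation}
Here $g(t)$ is invertible and $g-I$ is a Schwartz function. In the variable $\log x$, \eqref{eq:WH} is a Wiener--Hopf operator. It is therefore Fredholm, and its index is, up to sign, the winding number of $\det g$ \cite{GK}.

An eigenvalue $e^{2\pi i\beta}$ of $(f^-)^{-1}f^+$, with $|\operatorname{Re}\beta|<1/2$, contributes
\[
\log(1+e^{2\pi(t+i\beta)})-\log(1+e^{2\pi t})
\]
to $\log(\det\sigma_f/\det f^-)$. This function tends to $0$ at $-\infty$ and to $2\pi i\beta$ at $+\infty$. By a contour shift, its integral over $(-\infty,t_0)$ is $2\pi i\beta t_0-\pi\beta^2+o(1)$ as $t_0\to\infty$. Hence the winding number of $\det g$ is $\sum_k\tr B_k$. When this is zero,
\[
\omega:=\frac1{2\pi}\int_\R\log\det g(t)\,dt=\sum_ks_ka_k^2-\frac12\sum_k\tr B_k^2 .
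\]

In that case the loop $g$ is contractible in $GL_N(\C)$. Subdividing a homotopy gives $g=e^{g_1}\cdots e^{g_p}$ with Schwartz functions $g_j$. Set
\[
Z_\delta=\prod_{j=1}^p\exp\big(\chi_\delta\mathcal M(g_j)\chi_\delta\big).
\]
The commutators $[\chi_\delta,\mathcal M(g_j)]$ are of trace class, so $Z_\delta$ is a trace class perturbation of \eqref{eq:WH}. The identity $\det(e^Be^{-B'})=e^{\tr(B-B')}$ gives
\begin{equation}\label{eq:Z}
\det(Z_\delta Z_1^{-1})=\exp\Big(\frac{\log\delta}{2\pi}\sum_j\int\tr g_j\,dt\Big)=\delta^{\omega}.
\end{equation}
Dilation by $\delta$ carries $X(c)$ to $X(\delta c)$ and $Z_1$ to $Z_\delta$. So the determinant in \eqref{eq:tau} is homogeneous of degree $\omega$, which gives \eqref{eq:Omega}.

It remains to prove analyticity. Choose real $v_k\in C_c^\infty(0,\infty)$, equal to $1$ near $c_k$ and to $0$ near the other $c_j$. For $t\in\R^\nu$ near $0$, let $\varphi(x)=x+\sum t_kv_k(x)$ and $Uy=\sqrt{\varphi'}\,y\circ\varphi$. The unitary operator $U$ commutes with $Z_\delta$ if $\delta$ is close enough to $0$. Moreover $UP_{c+t}U^{-1}=P_c$, and $U\sR_\pm U^{-1}-\sR_\pm$ has kernel
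\begin{equation}\label{eq:diffeo}
\pm\frac1{2\pi i}\left(\frac{\sqrt{\varphi'(x)\varphi'(y)}}{\varphi(x)-\varphi(y)}-\frac1{x-y}\right).
\end{equation}
This kernel is smooth, vanishes unless $x$ or $y$ lies in a fixed compact set, and is $O((1+|x|+|y|)^{-1})$ together with its derivatives. The same is true uniformly for complex $t$ near $0$. So it defines a trace class operator that is analytic in $t$. The finite rank projection $U\Pi(c+t)U^{-1}$ is also real analytic in $t$. Hence $\det(UX(c+t)U^{-1}Z_\delta^{-1})$ is real analytic, and so is $\tau$.
\end{proof}

\section{Determinants and preconditioning}\label{sec:main}

We restore the index $r$ and write $\tau_r$ for the local factor at $\theta_r$.

\begin{theorem}\label{thm:det}
Let $F$ satisfy Assumption~\ref{as:symbol} and be admissible, and let $\Omega=\sum_r\Omega_r$. There is a constant $E\ne0$, independent of $c$, such that for all sizes satisfying Assumption~\ref{as:size},
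\[
\lim_{n\to\infty}\frac{\det A_\bn}{G_1^{n_1}\cdots G_\nu^{n_\nu}\,n^\Omega}=E\prod_{r=1}^R\tau_r(c).
\]
\end{theorem}

\begin{proof}
In this proof $\wh X(c)$ and $Z_\delta$ denote direct sums over $r$, and $\omega=\sum_r\omega_r$. Put $\Delta(c)=\det(\wh X(c)Z_1^{-1})$. By Lemmas~\ref{lem:weight}(c) and~\ref{lem:elim}, it suffices to show that $n^{-\omega}\det X_\bn$ tends to a fixed nonzero multiple of $\Delta(c)$.

\emph{A reference sequence.} Let $c^\circ=(\nu,\nu-1,\dots,1)$. The operator $\wh X(c^\circ)$ has index zero. So there is a finite rank operator $K_0$, built from functions in $C_c^\infty(0,\infty)$, such that $\wh X^\circ=\wh X(c^\circ)+K_0$ is invertible. By Lemmas~\ref{lem:elim} and~\ref{lem:calc}(c), the sequence
\[
X^\circ_M=X_{Mc^\circ}+J_MK_0J_M^*
\]
is stable and its inverse belongs to $\fS$. Each term is the identity plus an operator of finite rank.

\emph{Doubling the scale.} Let $M$ run through the powers of $2$, and take $\varepsilon=1/M$. We have $J_{2M}=J_MD$, where $Dg(x)=2^{-1/2}g(x/2)$. At scale $M$, the sequence $X^\circ_{2M}$ therefore has limit $D\wh X^\circ D^{-1}$, and $X^\circ_{2M}\equiv X^\circ_M$ by Lemma~\ref{lem:elim}. Since $DZ_1D^{-1}=Z_2$, Lemma~\ref{lem:calc}(b) and \eqref{eq:Z} give
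\[
\frac{\det X_{2M}^\circ}{\det X^\circ_M}=\det\big(D\wh X^\circ D^{-1}(\wh X^\circ)^{-1}\big)+O(M^{-\kappa})=2^\omega+O(M^{-\kappa}).
\]
The errors are summable. Hence $M^{-\omega}\det X^\circ_M\to E_0\ne0$ along the powers of $2$.

\emph{General sizes.} Let $M$ be the power of $2$ with $M\le n<2M$. Pass to a subsequence on which $n/M\to\lambda\in[1,2]$, and take $\varepsilon=1/M+|\bn/M-\lambda c|$. Again $X_\bn\equiv X^\circ_M$, so
\[
\frac{\det X_\bn}{\det X_M^\circ}\longrightarrow\det\big(\wh X(\lambda c)(\wh X^\circ)^{-1}\big)=\frac{\lambda^\omega\Delta(c)}{\det(\wh X^\circ Z_1^{-1})} .
\]
Thus $n^{-\omega}\det X_\bn\to E_0\Delta(c)/\det(\wh X^\circ Z_1^{-1})$. This limit does not depend on $\lambda$, so the whole sequence converges.
\end{proof}

The hypotheses of Theorem~\ref{thm:det}, together with the nonvanishing of its limit, are exactly what optimal preconditioning by $S_\bn$ requires.

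\begin{theorem}\label{thm:prec}
Under Assumptions~\ref{as:size} and~\ref{as:symbol}, $S_\bn$ is optimal if and only if $F$ is admissible and $\tau_r(c)\ne0$ for all $r$. Otherwise the smallest singular value of $S_\bn^{-1/2}A_\bn S_\bn^{-1/2}$ tends to zero. In particular, the proportions for which $S_\bn$ is not optimal either include all proportions in $\fC$, or form a relatively closed real analytic set of measure zero.
\end{theorem}

\begin{proof}
Take $M=n$. If $F$ is admissible and no $\tau_r(c)$ vanishes, then the limit of $X_\bn$ is invertible. By Lemmas~\ref{lem:elim} and~\ref{lem:calc}(c), $X_\bn$ and $\cB$ are stable. So $S_\bn$ is optimal by Lemma~\ref{lem:weight}(b).

Conversely, suppose that $\cB$ is stable along some subsequence. If a stable sequence and its adjoint converge strongly, the limit is invertible. By Lemma~\ref{lem:calc}(b), $\cB$ converges in this sense to $\cA$. Hence $T(\Phi)$ is invertible.

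Now shift all indices by $-(n_k+m_k)$. Every corner operator $K$ satisfies $K(P_p-P_{p'})\equiv0$. So, again by Lemma~\ref{lem:calc}(b), both $\Pi$ and $\cA-T(\Phi_w)$ disappear in the strong limit. We conclude that the compression of $L(\Phi_w)$ to all indices in the blocks $1,\dots,k-1$ and to the negative indices in block $k$ is invertible.

Suppose inductively that (C1) holds up to order $k-1$. Eliminating the first $k-1$ blocks shows that the compression of $L(d_k)$ to the negative indices is invertible. Hence $d_k^{-1}$ is bounded, and the complementary compression $T(d_k^{-1})$ of $L(d_k)^{-1}$ is invertible. This proves (C1) and (C2).

It follows that $X_\bn$ is stable along the subsequence, so every $X_r(c)$ is invertible. Proposition~\ref{prop:tau} gives (C3) and $\tau_r(c)\ne0$. The last statement follows from analyticity and homogeneity.
\end{proof}

\begin{remark}\label{rem:pd}
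If $\Phi+\Phi^*$ is uniformly positive definite, then $S_\bn$ is clearly optimal for every $c$. Therefore $F$ is admissible and no local factor has a zero.
\end{remark}

\section{The local factors as isomonodromic tau functions}\label{sec:tau}

A Fuchsian system $\Psi'=\sA(\lambda)\Psi$, with $\sA(\lambda)=\sum_{k=0}^\nu\sA_k/(\lambda-c_k)$, keeps its monodromy if its residues solve the Schlesinger equations
\begin{equation}\label{eq:schl}
d\sA_j=\sum_{k\ne j}[\sA_k,\sA_j]\,d\log(c_j-c_k).
\end{equation}
Its tau function \cite{JMU} is defined, up to a constant factor, by
\begin{equation}\label{eq:JMU}
\frac{\partial\log\tau}{\partial c_k}=H_k:=\Res_{\lambda=c_k}\tfrac12\tr\sA(\lambda)^2=\sum_{j\ne k}\frac{\tr\sA_j\sA_k}{c_k-c_j}.
\end{equation}

\subsection{A trace formula}

Let $\gamma$ be an invertible piecewise constant matrix function on $\R$, equal to $I$ on $(-\infty,0)$, with finitely many jumps $x_k\ge0$. Put
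\[
q=\gamma-I,\qquad\cW=\sR_-+\gamma\sR_+=I+q\sR_+ .
\]
We use the Gohberg--Krupnik theorem \cite{CG}. It says that $\cW$ is Fredholm on $L^2(\R)$ if and only if none of the matrices $\gamma(x_k-)\gamma(x_k+)^{-1}$ and $\gamma(+\infty)$ has a negative eigenvalue. The index is then $\pm(\sum_k\tr\Theta_k-\tr\Theta)$, where
\[
\Theta_k=\frac1{2\pi i}\Log\big(\gamma(x_k-)\gamma(x_k+)^{-1}\big),\qquad\Theta=-\frac1{2\pi i}\Log\gamma(+\infty).
\]
The eigenvalues of these matrices have real parts in $(-1/2,1/2)$.

Let $u_\lambda(x)=1/(\lambda-x)$. For a function $v$, let $\dot\sR_v$ be the derivative of \eqref{eq:diffeo}, with the plus sign, along $\varphi=x+tv$ at $t=0$. Its kernel is
\[
\dot\sR_v(x,y)=\frac1{2\pi i}\left(\frac{v'(x)+v'(y)}{2(x-y)}-\frac{v(x)-v(y)}{(x-y)^2}\right).
\]
The first two parts of the next lemma are classical. The third is a form of the variational formula of \cite{SMJ,Palmer}.

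\begin{lemma}\label{lem:trace}
Suppose that $\cW$ is invertible.
\begin{enumerate}
\item[(a)] There is a unique invertible holomorphic $Y$ on $\C\setminus[0,\infty)$ with $Y(x+i0)=\gamma(x)Y(x-i0)$ and the following local behaviour. The function $(\lambda-x_k)^{-\Theta_k}Y$ extends from the upper half-plane to an invertible holomorphic function near $x_k$. The function $Y_\infty=(-\lambda)^{-\Theta}Y$ is holomorphic at $\infty$, with value $I$. Moreover, $\sA=-Y^{-1}Y'$ equals $\sum_k\sA_k/(\lambda-x_k)$, where $\sA_k$ is similar to $-\Theta_k$ and $\sum_k\sA_k=-\Theta$.
\item[(b)] For $\lambda,\mu\notin[0,\infty)$ we have $\cW^{-1}qu_\lambda=q\,Y(x-i0)Y(\lambda)^{-1}u_\lambda$ and
\begin{equation}\label{eq:kernel}
\cK(\mu,\lambda):=\frac1{2\pi i}\int_0^\infty u_\mu\,\cW^{-1}qu_\lambda\,dx=\frac{Y(\mu)Y(\lambda)^{-1}-I}{\mu-\lambda}.
\end{equation}
\item[(c)] Let $H_k=\Res_{x_k}\frac12\tr\sA^2$. If $v\in C_c^\infty(0,\infty)$ and $v'(x_k)=0$ for all $k$, then
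\[
\tr(\cW^{-1}q\dot\sR_v)=\sum_kH_k\,v(x_k).
\]
In particular, the trace is zero if $\gamma$ has only one jump.
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b) Fix $\lambda$. Let $\rho=\cW^{-1}qu_\lambda$, which vanishes on $(-\infty,0)$, and let $Y_\lambda(\mu)=I+(\mu-\lambda)\cK(\mu,\lambda)$. The boundary values of $\cK(\cdot,\lambda)$ at $x\mp i0$ are $\pm\sR_\pm\rho$. The equation for $\rho$ reads $(x-\lambda)\rho=-qY_\lambda(x-i0)$, and this is the required jump relation. Since $\gamma$ is locally constant, $Y_\lambda$ continues analytically across each interval between the jumps.

The function $(\mu-x_k)^{-\Theta_k}Y_\lambda$ is single-valued near $x_k$. Since $|\cK(\mu,\lambda)|\le C|\operatorname{Im}\mu|^{-1/2}$, the mean of its norm on the circle $|\mu-x_k|=t$ is $o(1/t)$. So the singularity is removable. Likewise, $(-\mu)^{-\Theta}Y_\lambda$ has mean norm $o(t)$ on $|\mu|=t\to\infty$, so it is holomorphic at $\infty$.

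We have $Y_\lambda(\lambda)=I$, so $\det Y_\lambda\not\equiv0$. Apply the residue theorem to $d\log\det Y_\lambda$. The total number of zeros, including those of the local holomorphic factors, is $\tr\Theta-\sum_k\tr\Theta_k$. This number is zero, because $\cW$ has index zero. By Liouville's theorem, two functions with these properties differ by a constant right factor. Normalizing at $\infty$ gives $Y$, and $Y_\lambda=Y\,Y(\lambda)^{-1}$. The statements on $\sA$ follow from the local behaviour.

(c) Only the restriction of $\dot\sR_v$ to $\R_+\times\R_+$ enters the trace. For $v=u_\lambda$, the kernel is
\[
\frac1{4\pi i}\big(u_\lambda(x)^2u_\lambda(y)-u_\lambda(x)u_\lambda(y)^2\big).
\]
Since $\partial_\lambda u_\lambda=-u_\lambda^2$, a Taylor expansion of \eqref{eq:kernel} gives
\[
\tr(\cW^{-1}q\dot\sR_v)=\tfrac12\tr(\partial_\mu-\partial_\lambda)\cK\big|_{\mu=\lambda}=\tfrac12\tr\sA(\lambda)^2 .
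\]
By partial fractions, this equals
\begin{equation}\label{eq:ward}
\sum_k\big(H_kv(x_k)+\tfrac12\tr\sA_k^2\;v'(x_k)\big).
\end{equation}

To extend this identity, substitute $y=x/(1+x)$. The Cauchy kernel is invariant under this unitary change of variable, so $\dot\sR_v$ keeps its form when $v$ is transformed as a vector field. On $[0,1]$, the map $v\mapsto\dot\sR_v$ is continuous from $C^3$ to $C^1$ kernels, hence to the trace class. The fields $u_\lambda$ become $(1-y)^3/(\lambda-(\lambda+1)y)$. Their $\lambda$-derivatives at $-1$ give all the powers $(1-y)^j$, $j\ge3$. So their closed span in $C^3[0,1]$ contains every smooth field that vanishes near $1$. Therefore the trace equals \eqref{eq:ward} for all $v\in C_c^\infty(0,\infty)$.
\end{proof}

Move the points $x_k$ while keeping the values of $\gamma$. The local solution of the Schlesinger equations preserves the monodromy and the local behaviour in (a). By uniqueness it describes $Y$, so the $\sA_k$ solve \eqref{eq:schl} and
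\begin{equation}\label{eq:deform}
\partial Y/\partial x_k=Y\sA_k/(\lambda-x_k).
\end{equation}

We apply the lemma to compressions $\sW=\mathsf P(\cG^+\sR_++\cG^-\sR_-)\mathsf P$. Here $\cG^\pm$ are constant matrices, and $\mathsf P(x)$ is a piecewise constant coordinate projection that vanishes for $x<0$. Provided the matrices $b_\pm$ below are invertible, set
\begin{equation}\label{eq:gamma}
b_\pm=\mathsf P\cG^\pm+I-\mathsf P,\qquad\gamma=b_-^{-1}b_+ .
\end{equation}
Then $b_-\cW$ is block triangular, with diagonal blocks $\sW$ and $I$. So $\cW$ and $\sW$ are invertible together, and
\begin{equation}\label{eq:compress}
\cW^{-1}q=\sW^{-1}\mathsf P(\cG^+-\cG^-).
\end{equation}

\subsection{Identification of the local factors}

Let $\tau_r^\circ$ be the local factor of $\xi^*\Phi\xi$, that is, the factor obtained by replacing each $\alpha_{kr}$ with $a_{kr}$. It equals $\tau_r$ when all $|\alpha_{kr}|<1/2$, and in particular for jumps.

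\begin{theorem}\label{thm:tau}
Let $F$ satisfy Assumption~\ref{as:symbol} and be admissible. Fix $r$, and suppose that no $\alpha_{kr}$ is a positive integer. On the set $\{c\in\fC:\tau_r(c)\tau_r^\circ(c)\ne0\}$, the function $\tau_r$ is the tau function \eqref{eq:JMU} of a $2N\times2N$ solution of \eqref{eq:schl}. The eigenvalues of $\sA_k$ are those of $B_{kr}$, completed by zeros. The eigenvalues of $\sum_k\sA_k$ are the numbers $\pm\alpha_{kr}$, each taken $s_k$ times.

If $\alpha_{1r}=\dots=\alpha_{\nu r}=0$, one may instead take a system of order $N$, with the same nonzero eigenvalues and with $\sum_k\sA_k=0$. Its order can be further reduced to the rank of $\Phi(\theta_r+)-\Phi(\theta_r-)$, keeping $\sum_k\sA_k=0$.
\end{theorem}

The set in the theorem is either empty or of full measure. It is all of $\fC$ in the situation of Remark~\ref{rem:pd}.

\begin{proof}
We drop $r$; in particular, $m_k$ now stands for $m_{kr}$.

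\emph{Step 1: the factor $\tau^\circ$.} Here $\Pi(c)=0$. Consider the compression $\sW$ defined by
\[
\cG^\pm=\begin{bmatrix}\Phi^\pm&\bar w^\pm\\ w^\pm&0\end{bmatrix},\qquad\mathsf P=\chi_{\R_+}\oplus Q_c .
\]
It factors as
\begin{equation}\label{eq:saddle}
\sW=\begin{bmatrix}W(\bar w)&0\\0&Q_c\end{bmatrix}\begin{bmatrix}\wh\cA&Q_c\\Q_c&0\end{bmatrix}\begin{bmatrix}W(w)&0\\0&Q_c\end{bmatrix}.
\end{equation}
The middle factor is invertible exactly when $P_c\wh\cA P_c$ is, that is, when $\tau^\circ(c)\ne0$. The $(1,1)$ block of its inverse is $P_c(P_c\wh\cA P_c)^{-1}P_c$.

As $x$ increases through $c_k$, $k=0,\dots,\nu$, the projection $\mathsf P(x)$ gains one group of coordinates. The matrix $b_\pm(c_k+)b_\pm(c_k-)^{-1}$ differs from $I$ only in the corresponding block row. Its diagonal block there is the Schur complement of the new group with respect to the coordinates already present. This complement is $\psi_0^\pm$ for $k=0$ and $-\psi_k^\pm$ for $k\ge1$. Thus the $b_\pm$ are invertible, and $-\Theta_k$ has the eigenvalues of $B_k$, completed by zeros. Also, $\gamma(+\infty)=(\cG^-)^{-1}\cG^+$ gives
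\begin{equation}\label{eq:Theta}
\Theta=\begin{bmatrix}-a&0\\ *&a\end{bmatrix}.
\end{equation}

Fix $k\ge1$. Let a dot denote the derivative obtained by changing $\sR_\pm$ to $\sR_\pm\pm t\dot\sR_{v_k}$, with all cut-offs fixed. Put $\vartheta(B)=\tr(B^{-1}\dot B)$, which is additive on products. By the last part of the proof of Proposition~\ref{prop:tau},
\[
\partial_{c_k}\log\tau^\circ=\vartheta(X(c)).
\]
The triangular factors of $X(c)$ contribute zero. The identity $P_cB+Q_c=(P_c+Q_cB^{-1})B$ gives
\[
\vartheta\big(P_cW(\psi)^{-1}P_c\big)=\vartheta\big(Q_cW(\psi)Q_c\big)-\vartheta\big(W(\psi)\big).
\]
The two operators on the right, and also $W(w)$ and $W(\bar w)$, are direct sums of compressions with a single jump. By Lemma~\ref{lem:trace}(c) and \eqref{eq:compress}, $\vartheta$ vanishes on all four. With \eqref{eq:saddle} and Lemma~\ref{lem:trace}(c), we get
\[
\partial_{c_k}\log\tau^\circ=\vartheta(P_c\wh\cA P_c)=\vartheta(\sW)=H_k .
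\]

\emph{Step 2: jumps.} If all $\alpha_k=0$, then $\wh\cA=W(\Phi)$, and we may apply the lemma directly to $P_cW(\Phi)P_c$. Now $\gamma(+\infty)=I$, so $\sum\sA_k=0$. At $c_k$, $k\ge1$, a group with Schur complement $d_k^\pm$ is removed, and the eigenvalues are as before. Write $\Phi^+-\Phi^-=C_1C_2$, with inner dimension equal to the rank. Replacing $q=b_-^{-1}\mathsf PC_1C_2$ by $C_2b_-^{-1}\mathsf PC_1$ changes neither the invertibility of $\gamma$ and $\cW$ nor the trace in Lemma~\ref{lem:trace}(c). This gives the reduction of the order.

\emph{Step 3: a finite determinant.} Define the $N\times N$ matrices
\[
\Gamma_{ij}=\int_0^\infty x^{i+a-1}\,(P_c\wh\cA P_c)^{-1}P_c\,x^{j+a-1}\,dx,\qquad i,j\ge1 .
\]
Let $\Gamma$ be the submatrix of $[\Gamma_{ij}]$ that keeps, in block $k$, the row and column indices up to $m_k$. For invertible $B$ and a finite rank projection $\Pi$, Jacobi's identity reads
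\[
\det\big(((I-\Pi)B(I-\Pi)+\Pi)B^{-1}\big)=\det\big(\Pi B^{-1}\Pi|_{\operatorname{ran}\Pi}\big).
\]
The power product in \eqref{eq:tau} is a constant multiple of the Gram determinant of the functions spanning $\Pi(c)$. Therefore
\begin{equation}\label{eq:border}
\tau=\mathrm{const}\cdot\tau^\circ\det\Gamma,\qquad\mathrm{const}\ne0 .
\end{equation}

Applied to $W(\bar w)$, Lemma~\ref{lem:trace}(b) gives $\wh V^*u_\lambda=x^a(-\lambda)^{-a}u_\lambda$. Take $\lambda,\mu$ large and negative, and compute the $(1,2)$ block of \eqref{eq:kernel} from \eqref{eq:compress}, \eqref{eq:saddle} and \eqref{eq:Theta}. The factors $(-\mu)^{-a}$ and $(-\lambda)^{-a}$ cancel, and we obtain
\begin{equation}\label{eq:moments}
\frac{[Y_\infty(\mu)Y_\infty(\lambda)^{-1}]_{12}}{\lambda-\mu}=\frac1\pi\sum_{i,j\ge1}\mu^{-i}\lambda^{-j}\,\Gamma_{ij}\sin\pi a .
\end{equation}

Write $[\,\cdot\,]_+$ for the polynomial part at $\infty$. Let $p(\lambda)$ be the matrix with columns $[Y_\infty^{-1}\lambda^{j-1}e]_+$, where $e$ is a coordinate vector of block $k$ in the second half of $\C^{2N}$, and $1\le j\le m_k$. For a Laurent series $y$, let $\ell(y)$ list the coefficients of $\lambda^{-1},\dots,\lambda^{-m_k}$ in block $k$ of the first half, for all $k$. Set $\mathsf D=\ell(Y_\infty p)$. Express the polynomial part as a Cauchy integral and use \eqref{eq:moments}. This shows that $\mathsf D$ is $\Gamma$ with its columns multiplied by the numbers $\pi^{-1}\sin\pi a_k$. By hypothesis, $a_k\ne0$ whenever $m_k>0$. So $\det\mathsf D$ is a nonzero constant multiple of $\det\Gamma$.

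\emph{Step 4: shifting the exponents at infinity.} We now perform a Schlesinger transformation. The resulting formula is of the type found by Jimbo and Miwa \cite{JM}; we prove it because our residues have repeated eigenvalues.

Let $m=\bigoplus m_kI_{s_k}$ and $\Xi=\lambda^m\oplus\lambda^{-m}$, and suppose $\det\mathsf D\ne0$. We claim that for each $y$ meromorphic at $\infty$ there is a unique polynomial $\mathsf p$ with
\begin{equation}\label{eq:division}
\Xi\,Y_\infty(y-\mathsf p)=O(1/\lambda).
\end{equation}
Subtracting $[y]_+$, we may assume $y=O(1/\lambda)$. Then \eqref{eq:division} says that $\mathsf p$ lies in the span of the columns of $p$ and that $\ell(Y_\infty(y-\mathsf p))=0$. The unique solution is $\mathsf p=p\,\mathsf D^{-1}\ell(Y_\infty y)$.

Taking $y=(\Xi Y_\infty)^{-1}$ gives a polynomial matrix $\sS$ with $\Xi Y_\infty\sS=I+O(1/\lambda)$. Its determinant is a polynomial tending to $1$, so it equals $1$. Put
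\[
\widetilde Y=Y\sS=(-\lambda)^\Theta\,\Xi^{-1}\big(I+O(1/\lambda)\big),\qquad\widetilde\sA=-\widetilde Y^{-1}\widetilde Y'=\sS^{-1}\sA\sS-\sS^{-1}\sS' .
\]
By \eqref{eq:Theta}, $\Xi\Theta\Xi^{-1}$ is bounded at $\infty$. So $\widetilde\sA$ is Fuchsian. Its residues $\widetilde\sA_k$ are similar to the $\sA_k$, and their sum is block triangular with diagonal blocks $\pm(a+m)$. The normalization of $\widetilde Y$ at $\infty$ does not depend on $c$. By Liouville's theorem, $\widetilde Y$ satisfies \eqref{eq:deform} with the residues $\widetilde\sA_k$, which therefore solve \eqref{eq:schl}. Moreover,
\[
\widetilde H_k=H_k-\tr\big(\sS'(c_k)\sS(c_k)^{-1}\sA_k\big).
\]

Finally, let $y=\sA_k/(\lambda-c_k)$, so that $\partial_{c_k}Y_\infty=Y_\infty y$. Since $[Y_\infty p]_+$ does not depend on $c$, we have $\partial_{c_k}p=-[yp]_+$. Hence $\partial_{c_k}(Y_\infty p)=Y_\infty\,y\,p(c_k)$, and
\[
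\partial_{c_k}\log\det\mathsf D=\tr\big(p(c_k)\mathsf D^{-1}\ell(Y_\infty y)\big)=\tr\mathsf p(c_k),
\]
where $\mathsf p$ solves \eqref{eq:division}. By uniqueness, $\mathsf p=(I-\sS(\lambda)\sS(c_k)^{-1})y$. Thus $\tr\mathsf p(c_k)=\widetilde H_k-H_k$. Together with \eqref{eq:border} and Step 1, this gives $\partial_{c_k}\log\tau=\widetilde H_k$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Two blocks with jumps]
Let $\nu=2$ and $\eta=I$, let $F$ be admissible, and put $h_k=\frac12\tr B_{kr}^2$. Since $\sA_0+\sA_1+\sA_2=0$, we have $\tr\sA_0\sA_1=h_2-h_0-h_1$, and similarly for the other pairs. So either $\tau_r\equiv0$ or, up to a constant,
\[
\tau_r(c)=c_1^{\,h_2-h_0-h_1}\;c_2^{\,h_1-h_0-h_2}\;(c_1-c_2)^{h_0-h_1-h_2}.
\]
With two blocks and only jumps, stability therefore does not depend on the ratio $c_1/c_2>1$.
\end{example}

\begin{example}[Zeros]
Take $\eta=\operatorname{diag}(1-z,1)$ and $\Phi=\left[\begin{smallmatrix}1&b\\b&1\end{smallmatrix}\right]$, with $b$ real and $b^2\ne1$. Formula \eqref{eq:border} gives $\tau=c_1-c_2+c_2/(1-b^2)$. As a check, eliminating the second block leaves a tridiagonal matrix and yields
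\[
\det A_\bn=(1-b^2)^{n_2}\Big(n_1+1-n_2+\frac{n_2}{1-b^2}\Big).
\]
For $b^2=2$, the preconditioner $S_\bn$ is optimal for every ratio $c_1/c_2>1$ except $2$.

The fractional diffusion matrix of \cite[Example 1]{source} also fits our setting, once its two blocks are listed in decreasing order of size. The weight is $\operatorname{diag}(1,(1-z)^{3/4})$, and for $0<\theta<2\pi$
\[
\Phi=\begin{bmatrix}4-2\cos\theta&-(1-z)^{1/4}\\-(1-\bar z)^{1/4}&2\cos\frac{\pi-\theta}4\end{bmatrix}.
\]
This function is continuous and uniformly positive definite, and it is diagonal at $\theta=0$. The local operators decouple, and Theorem~\ref{thm:det} gives $\det A_\bn\sim E\,G_1^{n_1}G_2^{n_2}\,n_2^{9/16}$.
\end{example}

\begin{example}[Infinitely many critical ratios]
Let $0<\mu<1$, $\varsigma(\theta)=\operatorname{sgn}\cos\theta$, and
\[
F=\begin{bmatrix}\mu&\varsigma&0\\\varsigma&\mu&1\\0&1&\mu\end{bmatrix}.
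\]
The matrices $A_\bn$ are real symmetric. The eigenvalues of their spectral symbol \cite{FAS,ASS} are those of the leading principal submatrices of $F$, namely the nonzero constants $\mu$, $\mu\pm1$ and $\mu\pm\sqrt2$.
\end{example}

\begin{proposition}
In this example, fix $c_1/c_2>1$. There is an infinite sequence $1>t_1>t_2>\cdots$, tending to $0$, such that the condition number of $A_\bn$ tends to infinity if $c_3/c_2\in\{t_j\}$, and is bounded for large $n$ otherwise. The $t_j$ are the zeros of the tau function of a $2\times2$ Schlesinger system with four poles, that is, of a Painlev\'e VI tau function.
\end{proposition}

\begin{proof}
The pivots of $F$ are nonzero constants. The operator $T(F)$ is invertible, because $T(\varsigma)$ is self-adjoint and $\mu(\mu^2-1-t^2)\ne0$ for real $t$. So (C1) and (C2) hold. The local operators $\cB(c)$ are self-adjoint, so (C3) follows from Proposition~\ref{prop:tau}.

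Let $\mathsf H=\sR_+-\sR_-$, a self-adjoint unitary operator. At either jump, eliminate the first and third blocks. This shows that $\tau_r(c)=0$ exactly when $\mu^2$ lies in the spectrum of
\[
\Sigma(c_3)=\chi_{c_2}\mathsf H\chi_{c_1}\mathsf H\chi_{c_2}+\chi_{c_3}=I-K+\chi_{c_3}\quad\text{on }L^2(0,c_2),
\]
where $K=\chi_{c_2}\mathsf H(I-\chi_{c_1})\mathsf H\chi_{c_2}$ satisfies $0\le K\le I$. The operator $K(I-\chi_{c_3})$ is compact, and its norm tends to $0$ as $c_3\to c_2$. Since
\[
\Sigma(c_3)\ge I-(K-\chi_{c_3}K\chi_{c_3}),
\]
the spectrum in $[0,\mu^2]$ consists of finitely many eigenvalues, and it is empty for $c_3$ near $c_2$.

The Mellin multiplier of $\chi_{\R_+}\mathsf H\chi_{\R_+}$ is $\tanh\pi t$, which vanishes at $0$. Dilating and truncating functions whose Mellin transforms are supported near $0$, we find subspaces of $L^2(0,c_2)$ of any finite dimension on which $\|\chi_{c_1}\mathsf Hg\|\le\frac\mu2\|g\|$. Since $\chi_{c_3}\to0$ strongly, the number of eigenvalues below $\mu^2$ tends to infinity as $c_3\to0$.

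After conjugation by the unitary operator $U$ from the proof of Proposition~\ref{prop:tau}, $\Sigma(c_3)$ is locally norm continuous. So this number changes only at zeros of $\tau_r$, and the zeros accumulate at $c_3=0$. They are isolated, by analyticity. Each jump of $F$ has rank two, so Theorems~\ref{thm:prec} and~\ref{thm:tau} complete the proof.
\end{proof}

The operator $\Sigma(c_3)$ is injective, because a Cauchy transform of a function on $(0,c_2)$ cannot vanish on $(c_2,c_1)$ unless the function is zero. Hence every $c$ with $c_3/c_2$ close enough to $0$, rational or not, is critical for some $\mu\in(0,1)$. For rational $c$ and $\bn=nc$, build the preconditioner of \cite{source} from the circulants that sample $F$, with $\varsigma=1$ at the jumps. It is uniformly well conditioned and yields a weak singular value cluster at $1$. At a critical ratio, the condition number of the preconditioned matrices nevertheless tends to infinity.

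\section{Conclusions}\label{sec:end}

For unilevel blocking structures satisfying Assumptions~\ref{as:size} and~\ref{as:symbol}, the dependence of the determinant and of the optimality of $S_\bn$ on the size ratios is carried by one analytic function for each singular point. In the cases covered by Theorem~\ref{thm:tau}, that function is an isomonodromic tau function. Its zeros are sources of ill-conditioning that the spectral symbol does not show.

We have not evaluated the constant $E$. Zeros of odd integer order are excluded throughout. For zeros of even integer order, Theorems~\ref{thm:det} and~\ref{thm:prec} hold, but we have not identified the local factor with a tau function. Further questions are the transition when two proportions merge, the rate at which the smallest singular value decays at a critical ratio, and the extension to variable coefficients and multilevel blocks.

\end{document}
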